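# The regularity patterns that force norm convergence of random products of projections onto convex sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $C_1,\dots,C_N$ be closed convex intersecting subsets of a Hilbert space. Bauschke proved that random products of the projections onto these sets, and more generally of projective mappings, converge in norm if every subfamily is boundedly regular. We determine exactly which of these regularity assumptions can be dropped. To a family $\mathscr I$ of subsets of $\{1,\dots,N\}$, each with at least two elements, we attach an explicit directed graph with vertex set $\mathscr I$, and we prove:

*Bounded regularity of the subfamilies indexed by sets outside $\mathscr I$ forces norm convergence of all random products if and only if no closed walk in this graph covers $\{1,\dots,N\}$.*

In particular, bounded regularity of the whole family suffices for three convex sets but not for four. For closed subspaces we obtain a weaker sufficient condition. For instance, it is enough that all proper subfamilies be boundedly regular.

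## 1. Introduction, facts, and notation

Let $C_1,\dots,C_N$ be closed convex subsets of a real Hilbert space $X$. Put $[N]:=\{1,\dots,N\}$ and $C_J:=\bigcap_{j\in J}C_j$, and suppose $C:=C_{[N]}\ne\varnothing$. A common way to look for a point of $C$ is to take mappings $T_i$ with $\operatorname{Fix}T_i=C_i$ and to form the *random product*
$$x_{n+1}:=T_{r(n)}x_n\qquad(n\ge0).$$
Here $r:\mathbb N\to[N]$ is a *random mapping*, which means only that it takes every value infinitely often.

We call a nonempty set $J\subseteq[N]$ *regular* if $(C_j)_{j\in J}$ is boundedly regular, that is, if for every bounded sequence $(y_n)$,
$$\max_{j\in J}d(y_n,C_j)\to0\quad\text{implies}\quad d(y_n,C_J)\to0.$$
Otherwise $J$ is *irregular*. For comparison, we state the earlier results in the case where each $T_i$ is the projection onto $C_i$.

**Bruck [4]:** Random products converge in norm if one of the sets is compact.

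**Bauschke [1, Theorem 3.3]:** They converge in norm if every nonempty $J$ is regular ("innate bounded regularity"). Khamsi and Louhichi [7] carried this to metric spaces. Güntürk and Thao [5] strengthened the conclusion for innately regular subspaces, and Bauschke and Tung [3] did so for polyhedral cones.

**Hundal [6], Paszkiewicz [10], Kopecká and Müller [9]:** Norm convergence can fail for two convex sets, for five subspaces, and for three subspaces, respectively.

**Pustylnik, Reich, and Zaslavski [11, 12]:** For subspaces, norm convergence holds under various conditions on angles and inclinations.

**Kopecká [8]:** For subspaces, regularity of $[N]$ alone suffices when $N\le4$, but not when $N\ge5$. This answers a question of Deutsch and Hundal. Moreover, a connectivity condition on four-element subsets of $[N]$ decides whether *some* closed subspaces $\tilde C_i\subseteq C_i$ admit a divergent random product.

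Our aim is to describe all collections of regularity assumptions on subfamilies under which Bauschke's theorem remains true. Theorem 3.3 does this for his full class of projective mappings, with counterexamples that use only projections. The theorem classifies hypotheses, so a particular tuple may have convergent products although its irregular sets fail the criterion. For subspaces, Theorem 3.4 gives a sufficient condition that contains those of Bauschke and Kopecká. We do not claim that this second condition is sharp.

Three ideas come from earlier work. Kopecká [8] tracks, in a graph, the indices of the sets that lie near the iterates. The choice of a minimizing index in Lemma 2.4(ii) follows Sakai [13]. Turning a vector by many small projections on separated time scales underlies the examples in [6, 9, 10].

Section 2 develops four tools. Section 3 contains the main result and examples.

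We write $P_S$ for the projection onto a closed convex nonempty set $S$. As in [1], the *quasi-projection* of Baillon and Bruck is
$$\mathscr Q_Cx_0:=\{x\in C:\|x-c\|\le\|x_0-c\|\text{ for all }c\in C\}.$$
A nonexpansive self-mapping $T$ of a closed convex set $D$ is *projective with respect to* $c\in\operatorname{Fix}T$ if, for bounded sequences in $D$, $\|y_n-c\|-\|Ty_n-c\|\to0$ implies $d(y_n,\operatorname{Fix}T)\to0$.

**Fact 1.1** [1, Facts 1.1 and Theorem 2.10]. For $0<\lambda<2$, the relaxed projection $T:=(1-\lambda)\mathrm{Id}+\lambda P_S$ is nonexpansive and projective with respect to every $c\in S$. Moreover,
$$\|x-c\|^2-\|Tx-c\|^2\ge\lambda(2-\lambda)\,d(x,S)^2\qquad(x\in X,\ c\in S).$$

**Fact 1.2** [2, Theorem 5.19]. For closed subspaces, the following are equivalent: $J$ is regular; $\sum_{j\in J}C_j^\perp$ is closed; $d(\cdot,C_J)$ is bounded by a constant multiple of $\max_{j\in J}d(\cdot,C_j)$.

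## 2. Four tools

**Definition 2.1 (Tool 1: patterns and tours).** A *pattern* is a family $\mathscr I$ of subsets of $[N]$, each with at least two elements. For $J,K\in\mathscr I$, we draw an arrow $J\to K$ in the following cases:

- **(A1)** $J\subsetneq K$.
- **(A2)** $K$ is obtained from $J$ by deleting one element.
- **(A3)** $K$ lies on a closed walk whose vertices are proper subsets of $J$ and have union $J$.

Walks follow the arrows and may have length zero. Since (A3) refers only to arrows between proper subsets of $J$, this is a recursion on cardinality. A *tour* is a closed walk whose vertices have union $[N]$.

Singletons are always regular, so the irregular sets form a pattern. We call it *the pattern of* $(C_1,\dots,C_N)$.

**Definition 2.2 (Tool 2: admissible sequences and rigid sets).** A sequence $(x_n)$, together with a random mapping $r$, is *admissible* if
$$\|x_{n+1}-c\|\le\|x_n-c\|\quad(n\ge0,\ c\in C_{r(n)})\qquad\text{and}\qquad d(x_n,C_{r(n)})\to0.$$
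An interval $[a,b]$ of integers is a *$J$-interval* if $r(n)\in J$ for $a\le n<b$. A nonempty set $J$ is *rigid* for the sequence if for every $\rho>0$ there are $\alpha>0$ and $n_0$ such that $\|x_b-x_a\|\le\rho$ for every $J$-interval with $a\ge n_0$ and $\max_{j\in J}d(x_a,C_j)<\alpha$.

**Remark 2.3.** Suppose the $T_i$ are projective with respect to a common fixed point $c$, and $C_i=\operatorname{Fix}T_i$. Then every random product is admissible, because $\|x_n-c\|$ converges and there are only finitely many mappings. By Fact 1.1, the same holds for relaxed projections whose parameters vary with $n$ in an interval $[\eta,2-\eta]$, where $\eta>0$.

An admissible sequence is bounded. Comparing both ends of a $J$-interval with $P_{C_J}x_a$ gives
$$\|x_b-x_a\|\le2\,d(x_a,C_J).\tag{1}$$
In particular, $x_{n+1}-x_n\to0$.

**Lemma 2.4.** (i) *A regular set is rigid for every admissible sequence.*

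(ii) *Suppose the $C_i$ are closed subspaces and $(x_n)$ is a random product of relaxed projections with parameters in $[\eta,2-\eta]$, where $\eta>0$. If every nonempty proper subset of $J$ is regular, then $J$ is rigid.*

*Proof.* Part (i) follows from (1).

For (ii), let $\lesssim$ denote inequality up to a constant that depends only on $\eta$ and the subspaces. Since $\|x_n\|$ converges, it suffices to show that every $J$-interval satisfies
$$\|x_a-x_b\|^2\lesssim\Delta:=\|x_a\|^2-\|x_b\|^2.\tag{2}$$
We use induction on $|J|$, starting from the trivial case $J=\varnothing$, for which $C_J:=X$.

Starting at $a$, cut off successive shortest intervals $[n_i,n_{i+1}]$, $0\le i<m$, whose steps use every index in $J$. The remaining interval omits an index, so the induction hypothesis applies to it. We may therefore assume $m\ge1$. Put
$$y_i:=x_{n_i},\qquad\Delta_i:=\|y_i\|^2-\|y_{i+1}\|^2,\qquad\delta_i:=\max_{j\in J}d(y_i,C_j).$$

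The last index $j_i$ used in the $i$th interval occurs there only once. By induction, $\|x_n-y_i\|\lesssim\sqrt{\Delta_i}$ for $n_i\le n<n_{i+1}$. Together with Fact 1.1, this gives $\delta_i\lesssim\sqrt{\Delta_i}$. Splitting off the last step, we also obtain
$$y_i-y_{i+1}=v_i+v_i',\qquad v_i\perp C_{J\setminus\{j_i\}},\quad v_i'\perp C_{j_i},\quad\|v_i\|+\|v_i'\|\lesssim\sqrt{\Delta_i}.$$

Choose $p<m$ with $\delta_p$ minimal. Fact 1.2, applied to $J\setminus\{j_i\}$, yields
$$|\langle y_i-y_{i+1},y_p\rangle|\lesssim\sqrt{\Delta_i}\,\delta_p\le\sqrt{\Delta_i}\,\delta_i\lesssim\Delta_i.$$
Summing, we get for $0\le l\le m$
$$\|y_l-y_p\|^2=\|y_l\|^2-\|y_p\|^2-2\langle y_l-y_p,y_p\rangle\lesssim\Delta.$$
The cases $l=0$ and $l=m$ give (2). □

**Definition 2.5 (Tool 3: times and types).** Fix an admissible sequence and a free ultrafilter on $\mathbb N$. Limits in $k$, and the words "almost all $k$", refer to this ultrafilter.

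A *time* is a sequence $\sigma=(\sigma_k)$ of integers with $\sigma_k\ge k$. We write $\sigma\le\tau$ if $\sigma_k\le\tau_k$ for almost all $k$. This is a total preorder, and $[\sigma,\tau]$ denotes the corresponding interval of times. Put
$$|\sigma,\tau|:=\lim_k\|x_{\sigma_k}-x_{\tau_k}\|,\qquad d_j(\sigma):=\lim_kd(x_{\sigma_k},C_j).$$
The *type* of $\sigma$ is $I(\sigma):=\{j:d_j(\sigma)=0\}$. For $\theta>0$, we also put $I_\theta(\sigma):=\{j:d_j(\sigma)<\theta\}$.

Each $d_j$ is 1-Lipschitz for the pseudometric $|\cdot,\cdot|$. The type $I(\sigma)$ contains the value that $r(\sigma_k)$ takes for almost all $k$.

**Lemma 2.6.** *For every $\rho>0$ there is $\alpha(\rho)\in\,]0,\rho[$ with the following property. Suppose that $\sigma\le\tau$ and $|\sigma,\tau|\ge\rho$, that $I(\nu)\subseteq U$ for all $\nu\in[\sigma,\tau]$, and that $d_j(\sigma)<\alpha(\rho)$ for all $j\in U$. Then $U$ is not rigid.*

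*Proof.* For almost all $k$, $[\sigma_k,\tau_k]$ is a $U$-interval. Otherwise, choosing an offending index in each of these intervals would produce a time $\nu\in[\sigma,\tau]$ with $I(\nu)\not\subseteq U$. Now apply the definition of rigidity, with $\rho/2$, to the finitely many rigid sets. □

The last tool is needed for the counterexamples. It turns a walk into a path on a sphere. An arrow of kind (A3) is realized by splitting the moving vector into many small pieces and then collecting one piece on each round of the smaller closed walk.

**Definition 2.7 (Tool 4: programs).** Fix a pattern $\mathscr I$ and a tolerance $\delta>0$. A *move* has a *label* in $\mathscr I$ and a *factor* in $[3/4,4/3]$. We write $\langle K\rangle$ for two consecutive moves with label $K$ and factor 1. *Programs* are finite strings of moves, defined recursively as follows.

The program of a walk starting at $K_0$ is $\langle K_0\rangle$ followed by the programs of its arrows. The program of an arrow $A\to K$ of kind (A1) or (A2) is $\langle K\rangle$.

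For any other arrow $A\to K$, take a closed walk from $K$ to $K$ as in (A3). Its program $\Omega$ is available by recursion on $|A|$. Let $\ell$ be the length of $\Omega$. Choose $\kappa\in[3/4,1[$ and then $L\ge2$ such that
$$3(\ell+1)\,32^\ell\left(\sqrt{\kappa^{-2}-1}+\kappa^L\right)\le\delta/N.\tag{3}$$
The program of the arrow is
$$\underbrace{\text{push}^L\,(\Omega\ \text{pop})^L}_{\text{block}}\ \langle K\rangle.$$
A *push* has label $A$ and factor $\kappa$. A *pop* has label $K$ and factor $1/\kappa$.

We call $A$ the *top* of the block. The displayed pushes and pops are the block's *own*, and its $i$th own pop is *matched* with its $i$th last own push. The first two moves of the first copy of $\Omega$ are its *entry moves*.

All labels in a block are subsets of its top, and blocks nested inside it have strictly smaller tops. Hence each move lies in at most $N$ blocks. Equal labels come in runs of length at least two. The label changes only along an arrow (A1) or (A2), or at the first entry move of a block.

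Now consider the program of a closed walk based at $K_0$, with moves $u=1,\dots,n$ and labels $J_u$. Let $m_u$ be the product of the factors of the moves before $u$. Then $0<m_u\le1$ and $m_1=m_{n+1}=1$.

Let $Y$ be a Euclidean space with an orthonormal basis consisting of $e_1,\dots,e_{n+2}$ and one vector $f_i$ for each push $i$. We order $Y$ coordinatewise. Denote by $i'$ the pop matched with the push $i$, and put
$$a_i:=\sqrt{5(m_i^2-m_{i+1}^2)},\qquad p_u:=m_u(2e_u+e_{u+1})+\sum_{i<u\le i'}a_if_i\quad(1\le u\le n+1).$$
Since $m_{i'}=m_{i+1}$ and $m_{i'+1}=m_i$, we have $\|p_u\|^2=5$ for all $u$. Furthermore, $p_{u+1}=p_u-s_u+w_u$, where
$$\begin{aligned}
s_u&:=2m_ue_u&&(\text{plus }a_if_i\text{ if }u=i'),\\
w_u&:=(2m_{u+1}-m_u)e_{u+1}+m_{u+1}e_{u+2}&&(\text{plus }a_uf_u\text{ if }u\text{ is a push}).
\end{aligned}$$
These two vectors are nonnegative and orthogonal. The bounds on the factors give $\|s_u\|^2\le8m_u^2$ and $\langle p_u,w_u\rangle\ge m_u^2/2$, so
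$$\lambda_u:=\|s_u\|^2/\langle p_u,w_u\rangle\le16.$$
They also show that the coefficients of $e_{u+1}$ and $e_{u+2}$ in $w_u$ are at most $2m_u$.

Let $R_u:=\{y:0\le y\le p_u+w_u\}$ and $B:=\operatorname{conv}\bigcup_uR_u$. For a basis vector $e$, let $S(e)$ be the union of the labels $J_u$ for which $\langle p_u+w_u,e\rangle>0$. For nonempty $J\subseteq[N]$, put
$$B_J:=\{y\in B:\langle y,e\rangle=0\text{ for every basis vector }e\text{ with }J\not\subseteq S(e)\}.$$
Then $R_u\subseteq B_{J_u}$ and $B_J=\bigcap_{j\in J}B_{\{j\}}$. Note that $0\le y\le y'\in B$ implies $y\in B$. Hence the coordinatewise minimum of the points $P_{B_{\{j\}}}y$, $j\in J$, lies in $B_J$, and
$$d(y,B_J)\le\sum_{j\in J}d(y,B_{\{j\}})\qquad(y\in Y).\tag{4}$$

Finally, let $E_J$ be the closed convex cone of all $y\in Y$ such that
$$\begin{aligned}
&\langle y,s_u-\lambda w_u\rangle\le0&&\text{whenever }J_u\subseteq J\text{ and }0\le\lambda\le\lambda_u,\\
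&\langle y,p_{n+1}\rangle\le0\le\langle y,p_1\rangle&&\text{if }K_0\subseteq J.
\end{aligned}$$

**Lemma 2.8.** *If $J$ is nonempty and $J\notin\mathscr I$, then $d(c,E_J)\le\delta$ for every $c\in B_J$.*

*Proof.* By nonnegativity, $c$ is a convex combination of points of the sets $R_u\cap B_J$. Since $E_J$ is convex, we may assume $c\in R_{u_0}\cap B_J$ for a single move $u_0$. Put
$$h_u:=\langle c,s_u\rangle/(2m_u)\quad\text{if }J_u\subseteq J,\qquad h_u:=0\quad\text{otherwise}.$$

*Step 1. If $h_u>0$, then $u$ is an entry move or an own pop of a block that contains $u_0$ and whose top strictly contains $J$.*

Suppose first that $J_u\subseteq J$ and $\langle c,e_u\rangle>0$. Omitting nonexistent moves, we have
$$J_u\subseteq J\subseteq S(e_u)=J_{u-2}\cup J_{u-1}\cup J_u.$$
Among these three labels there is at most one change. If there is none, or if it follows (A1), then $J=J_u$. If it follows (A2), then $J$ is one of the two labels involved. Both conclusions contradict $J\notin\mathscr I$. So $u$ is an entry move of a block with top $S(e_u)$, and $u_0\in\{u-2,u-1,u\}$ lies in that block.

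Suppose next that $u=i'$ and $\langle c,f_i\rangle>0$. Then $i\le u_0\le i'$ and $J\subseteq S(f_i)$, and $S(f_i)$ is the top of the block that owns $u$.

In both cases the top belongs to $\mathscr I$, so it differs from $J$.

*Step 2. The size of $h$.* By Step 1, $h$ is a sum of at most $N$ vectors $h^\beta$, each supported on the entry moves and own pops of one such block $\beta$. Let $\ell,\kappa,L$ be the parameters of $\beta$.

At each of the two entry moves, $h_u\le2m_u\le2\kappa^L$. At an own pop $u=i'$ with $J_u\subseteq J$, the proof of Step 1 gives $\langle c,e_u\rangle=0$, so
$$h_u\le a_i^2/(2m_u)=\tfrac52m_u(\kappa^{-2}-1).$$
The values of $m_u$ at the own pops are at most $\kappa^L,\dots,\kappa$, and their squares sum to at most $(\kappa^{-2}-1)^{-1}$. Therefore
$$\|h^\beta\|_2\le3\left(\sqrt{\kappa^{-2}-1}+\kappa^L\right).\tag{5}$$

*Step 3. The correction.* Put $g_{n+1}:=g_{n+2}:=0$ and define, going backwards,
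$$g_u:=h_u+16(g_{u+1}+g_{u+2})\quad\text{if }J_u\subseteq J,\qquad g_u:=0\quad\text{otherwise}.$$
This recursion is linear in $h$. A unit input at $u$ contributes at most $32^d$ to $g_{u-d}$. Its contribution stops at any two consecutive moves whose labels are not contained in $J$.

For an entry move of $\beta$, the last two own pushes are such moves. For an own pop of $\beta$, the preceding copy of $\Omega$ contains two such moves, because the union of the vertices of its walk is the top of $\beta$. Thus each input from $h^\beta$ spreads at most $\ell$ places backwards and stays inside $\beta$. By (3) and (5),
$$\|g\|_2\le\sum_\beta(\ell_\beta+1)\,32^{\ell_\beta}\|h^\beta\|_2\le\delta.$$

It remains to check that $y:=c-\sum_ug_ue_u$ lies in $E_J$. If $J_u\subseteq J$ and $0\le\lambda\le16$, then
$$\langle y,s_u-\lambda w_u\rangle\le2m_uh_u-2m_ug_u+32m_u(g_{u+1}+g_{u+2})=0.$$
Moves 1 and 2 lie in no block, so $g_1=g_2=0$ and $\langle y,p_1\rangle\ge0$. If $K_0\subseteq J$, then $J\not\subseteq K_0=S(e_{n+1})=S(e_{n+2})$, and hence $\langle y,p_{n+1}\rangle=0$. □

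## 3. The main result

**Hypothesis.** Throughout this section, $N\ge1$ and $\mathscr I$ is a pattern on $[N]$. Unless stated otherwise, arrows and walks are those of $\mathscr I$.

**Proposition 3.1.** *Suppose that $(x_n)$ is admissible, that every nonempty subset of $[N]$ outside $\mathscr I$ is rigid, and that $\mathscr I$ has no tour. Then $(x_n)$ converges in norm to a point of $\mathscr Q_Cx_0$.*

*Proof.* If the sequence converges, then admissibility puts its limit in each $C_j$, and then in $\mathscr Q_Cx_0$. We assume that the sequence is not Cauchy and construct a tour.

There is $\bar\rho>0$ such that every term is followed by a term at distance at least $\bar\rho$ from it. For a time $\sigma$ and $0<\rho\le\bar\rho$, let $\sigma[\rho]_k$ be the first $n>\sigma_k$ with $\|x_n-x_{\sigma_k}\|\ge\rho$. Since $x_{n+1}-x_n\to0$,
$$|\sigma,\sigma[\rho]|=\rho,\qquad|\sigma,\nu|\le\rho\quad\text{for all }\nu\in[\sigma,\sigma[\rho]].$$

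*Step 1. Every type belongs to $\mathscr I$.*

Given $\sigma$, take $\rho\le\bar\rho$ smaller than every positive $d_j(\sigma)$. All types in $[\sigma,\sigma[\rho]]$ are then contained in $I(\sigma)$. By Lemma 2.6, $I(\sigma)$ is not rigid.

*Step 2. Let $\mathscr H$ be a family of subsets of $[N]$ that is closed under taking subsets. Suppose $\sigma\le\tau$, $\theta>0$, and $I_\theta(\nu)\in\mathscr H$ for all $\nu\in[\sigma,\tau]$. Then there is a walk from $I(\sigma)$ to $I(\tau)$ with all vertices in $\mathscr H$.*

We use induction on $|\mathscr H|$, the empty case being vacuous. Let $\mathscr R$ consist of the vertices reachable from $I(\sigma)$ inside $\mathscr H$, and put
$$\varphi_n:=\min_{A\in\mathscr R}\max_{j\in A}d(x_n,C_j),\qquad\varphi(\nu):=\lim_k\varphi_{\nu_k}.$$
The function $\varphi$ is 1-Lipschitz. By Step 1 and (A1), a time $\nu\in[\sigma,\tau]$ has $\varphi(\nu)=0$ exactly when $I(\nu)\in\mathscr R$. So $\varphi(\sigma)=0$, and we suppose for a contradiction that $\varphi(\tau)>0$.

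For $0<\varepsilon<\varphi(\tau)$, let $\tau_k^\varepsilon$ be the last $n\in[\sigma_k,\tau_k]$ with $\varphi_n\le\varepsilon$. It exists for almost all $k$. The resulting time satisfies
$$\varphi(\tau^\varepsilon)=\varepsilon,\qquad\varphi\ge\varepsilon\quad\text{on }[\tau^\varepsilon,\tau].\tag{6}$$
Let $\varepsilon\to0$ along a sequence for which every $d_j(\tau^\varepsilon)$ converges, say to $\xi_j$. Put $J:=\{j:\xi_j=0\}$. By (6), $J$ contains some $A\in\mathscr R$. Also $J\in\mathscr H$, since eventually $J\subseteq I_\theta(\tau^\varepsilon)$.

Choose $0<\rho\le\bar\rho$ such that $3\rho<\varphi(\tau)$ and $3\rho<\xi_j$ for all $j\notin J$. Put
$$M:=2^N,\qquad\rho_M:=\rho,\qquad\rho_i:=\tfrac12\alpha(\rho_{i+1}/2)\quad(0\le i<M).$$
Fix $\varepsilon<\rho$ in our sequence so small that $\mu:=\tau^\varepsilon$ satisfies
$$d_j(\mu)<\rho_0\quad(j\in J),\qquad d_j(\mu)>2\rho\quad(j\notin J).$$
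Let $\mu^i:=\mu[\rho_i]$. On $[\mu,\mu^M]$ we have $\varphi\le\varepsilon+\rho<\varphi(\tau)$, so $\mu^M\le\tau$.

For $\nu\in[\mu,\mu^M]$, the choice of $\mu$ gives $I_\varepsilon(\nu)\subseteq J$, while (6) gives $A\not\subseteq I_\varepsilon(\nu)$. Hence the induction hypothesis applies on every subinterval of $[\mu,\mu^M]$, with the family of proper subsets of $J$ in place of $\mathscr H$.

Two of the $M+1$ times $\mu^i$ have the same type, say $I(\mu^i)=I(\mu^l)=K$ with $i<l$. For each $\nu\in[\mu^i,\mu^l]$, there are walks from $K$ to $I(\nu)$ and back through proper subsets of $J$. There are only finitely many types. Concatenation therefore gives a closed walk through $K$ whose union $U\subseteq J$ contains all types in $[\mu^i,\mu^l]$. Moreover,
$$|\mu^i,\mu^{i+1}|\ge\rho_{i+1}-\rho_i\ge\rho_{i+1}/2,\qquad d_j(\mu^i)<2\rho_i=\alpha(\rho_{i+1}/2)\quad(j\in J).$$
By Lemma 2.6, *every* set between $U$ and $J$ belongs to $\mathscr I$.

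We can thus pass from $A$ to $J$ by (A1), if they differ, and from $J$ to $U$ by arrows (A2). So $U\in\mathscr R$. Either $U$ is a vertex of our closed walk, or (A3) provides an arrow $U\to K$. In both cases $K\in\mathscr R$. Then $\varphi(\mu^i)=0$, contrary to (6). This proves Step 2.

*Step 3. There is a tour.*

Choose times $\sigma^0\le\dots\le\sigma^{2^N}$ such that $r$ takes all values on each interval $[\sigma_k^i,\sigma_k^{i+1}]$. Two of them have the same type $K$. For each $j\in[N]$, some time $\nu$ between these two has $j\in I(\nu)$. Step 2, with $\mathscr H$ the family of all subsets of $[N]$, gives walks from $K$ to $I(\nu)$ and back. Their concatenation is a tour. □

**Proposition 3.2.** *If $\mathscr I$ has a tour, then there are closed convex sets $C_1,\dots,C_N\subseteq\ell_2$, all containing $0$, whose pattern is exactly $\mathscr I$ and for which some random product of projections does not converge in norm.*

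*Proof.* Fix a tour based at $K_0$. For each $k\ge1$, build its program with tolerance $\delta_k:=2^{-k}$, and mark the associated objects with a superscript $k$. Put $\mathbf Y:=\bigoplus_kY^k$ and
$$V_j:=\{y\in\mathbf Y:d(y^k,B_{\{j\}}^k)\le\delta_k\text{ for all }k\}.$$

*Step 1. The path.* We run the programs one after another. Between programs $k$ and $k+1$ we insert a *link move* with label $K_0$. Its vector $s$ is the final point of program $k$, and its vector $w$ is $p_1^{k+1}$.

Every move now leads from a point $p$ to a point $p-s+w$ of the same norm $\sqrt5$. Here $p,s,w\ge0$, $s\perp w$, and $s$ is the restriction of $p$ to a set of coordinates that vanish forever after the move. The two points are therefore joined by a rotation in $\operatorname{span}\{s,w\}$ that fixes the orthogonal complement. The planar component stays in the quadrant generated by $s$ and $w$, and it ends on the ray of $w$.

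Divide each of these arcs into equal parts. List the division points of all arcs in order as $q_1,q_2,\dots$, including both ends of each arc, so that common endpoints appear twice. Put $q_0:=q_1$. For $t\ge1$, let $K_t$ be the label of the arc of $q_t$, and let $v_t$ be its backward unit tangent at $q_t$. Then $\langle q_{t-1},v_t\rangle\ge0$. Put
$$q_t':=q_{t-1}-\langle q_{t-1},v_t\rangle v_t.$$
We shall use three properties.

(a) *The subdivisions can be chosen so that $\sum_t\|q_t'-q_t\|\le1/2$.* Indeed, an arc with $M$ parts contributes at most $\sqrt5\,M\bigl(1-\cos\frac{\pi}{2M}\bigr)$, which tends to $0$ as $M\to\infty$.

(b) *The tangents $v_t$ of a program move $u$ generate the same convex cone as $s_u-\lambda_uw_u$ and $s_u$. Those of a link move generate the same cone as $-w$ and $s$.* These vectors are the backward tangent directions at the two ends of the arc.

(c) *Each $y$ in the segment $[q_{t-1},q_t']$ lies in $V_j$ for all $j\in K_t$, and $\langle y,v_\tau\rangle\le0$ for all $\tau<t$.* Along this segment, the $s$-coordinate decreases and stays nonnegative, while the $w$-coordinate increases and does not exceed that of $q_t$. So $y=p-\alpha s+\beta w$ with $\alpha,\beta\in[0,1]$. Each nonzero component $y^k$ therefore lies in a box $R_u^k$ with label $K_t$, which gives the first claim. If $\tau$ belongs to an earlier move, the second claim follows from (b), since $y\ge0$ and $y$ is orthogonal to the vector $s$ of that move. If $\tau$ belongs to the same move, it holds because the planar component of $y$ has turned at least as far as that of $q_\tau$.

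*Step 2. The sets and a divergent product.* For each $t\ge1$, pick $j_t\in K_t$ and let $Z_t:=\mathbb R^{K_t\setminus\{j_t\}}$. This space is nonzero because $|K_t|\ge2$. Let $X:=\mathbf Y\oplus\bigoplus_tZ_t$.

We shall choose $\varepsilon_1:=1$ and $0<\varepsilon_{t+1}\le\varepsilon_t/2$ recursively. Put
$$\psi_t(y,z):=\varepsilon_t\langle y,v_t\rangle-\sum_{i\in K_t\setminus\{j_t\}}z_{t,i}.$$
Let $C_j$ be the set of all $(y,z)\in X$ such that
$$y\in V_j,\qquad z_{t,j}=0\ \text{ whenever }j\in K_t\setminus\{j_t\},\qquad\psi_t(y,z)\le0\ \text{ whenever }j=j_t.$$
These sets are closed and convex, and they contain $0$.

Suppose $\varepsilon_1,\dots,\varepsilon_t$ have been chosen. For $j\in K_t$, consider the larger set $H_j\supseteq C_j$ given by
$$H_{j_t}:=\{\psi_t\le0\},\qquad H_j:=\{z_{t,j}=0\}\quad(j\ne j_t).$$
Starting at $(q_{t-1},0)$, project cyclically onto the sets $H_j$, beginning with $H_{j_t}$. The $y$-component stays in $[q_{t-1},q_t']$, and $z_\tau$ stays zero for $\tau\ne t$. Each cycle ends with $z=0$ and multiplies $\langle y,v_t\rangle$ by
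$$\frac{|K_t|-1}{|K_t|-1+\varepsilon_t^2}<1.$$
Fix a positive number of cycles after which this orbit is within $2^{-t-2}$ of $(q_t',0)$. Let $W_t$ be the same finite product with $P_{C_j}$ in place of $P_{H_j}$.

Consider one step $x\mapsto P_{H_j}x$ of the orbit. By (c), $P_{H_j}x$ satisfies all constraints of $C_j$, except possibly $\psi_\tau\le0$ for those $\tau>t$ with $j_\tau=j$. These can be repaired by adding $\sqrt5\,\varepsilon_\tau$ to one coordinate of each such $z_\tau$. Hence $d(P_{H_j}x,C_j)\le3\varepsilon_{t+1}$. Since $C_j\subseteq H_j$ and $d(x,H_j)\le\|x\|\le\sqrt5$, Fact 1.1 gives
$$\|P_{C_j}x-P_{H_j}x\|^2\le d(x,C_j)^2-d(x,H_j)^2\le3\varepsilon_{t+1}\bigl(2\sqrt5+3\varepsilon_{t+1}\bigr).$$
By nonexpansiveness, the errors of the finitely many steps at most add up. We can therefore choose $\varepsilon_{t+1}$ so small that, whatever the later choices,
$$\|W_t(q_{t-1},0)-(q_t',0)\|\le2^{-t-1}.$$

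Together with (a) and nonexpansiveness, this yields
$$\|W_t\cdots W_1(q_0,0)-(q_t,0)\|\le1\qquad\text{for all }t.$$
The points $p_1^k$ occur among the $q_t$ and have mutual distance $\sqrt{10}>2$. So the product does not converge in norm. It is a random product, because $W_t$ uses every index in $K_t$ and the labels of each program cover $[N]$.

*Step 3. Every nonempty $J\notin\mathscr I$ is regular.* Put
$$F:=\Bigl\{y\in\bigcap_{j\in J}V_j:\langle y,v_t\rangle\le0\text{ whenever }K_t\subseteq J\Bigr\}.$$
If $(y,z)\in C_J$ and $K_t\subseteq J$, then $z_t=0$ and $\psi_t(y,z)\le0$. So $(y,z)\in C_J$ implies $y\in F$.

By (b), the constraints of $F$ separate over the summands $Y^k$. That is, $F=\{y\in\mathbf Y:y^k\in F^k\text{ for all }k\}$ for closed convex sets $F^k\ni0$. Also by (b), $F^k$ contains every point of $E_J^k$ within distance $\delta_k$ of $B_J^k$. Lemma 2.8 and (4) now give
$$d(y^k,F^k)\le\delta_k+\sum_{j\in J}d(y^k,B_{\{j\}}^k).$$
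Consequently, for all $y\in\mathbf Y$ and all $k_0$,
$$\Bigl(\sum_{k>k_0}d(y^k,F^k)^2\Bigr)^{1/2}\le\sum_{j\in J}d(y,V_j)+(N+1)2^{-k_0}.\tag{7}$$

Let $(y^{(m)},z^{(m)})$ be a bounded sequence whose distance to each $C_j$, $j\in J$, tends to $0$. Its weak cluster points lie in $C_J$. Since $Y^k$ is finite dimensional, the distance from the $k$th component of $y^{(m)}$ to $F^k$ tends to $0$ for each $k$. With (7), this gives $d(y^{(m)},F)\to0$.

After changing the sequence by vectors that tend to $0$ in norm, we may thus assume that $y^{(m)}\in F$, and that $z_{t,j}^{(m)}=0$ whenever $j\in J\cap(K_t\setminus\{j_t\})$. The map $(\psi_t)_t:X\to\ell_2$ is bounded and linear. Hence the vector of violations
$$\bigl(\max\{\psi_t(y^{(m)},z^{(m)}),0\}\bigr)_{t:\,j_t\in J}$$
tends to $0$ in $\ell_2$. If $K_t\subseteq J$, the violation at $t$ is zero. For each other $t$ with $j_t\in J$, add the violation to a coordinate $z_{t,i}^{(m)}$ with $i\in K_t\setminus J$. The resulting points lie in $C_J$, so $J$ is regular.

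*Step 4. The pattern can be made equal to $\mathscr I$.* Fix $J\in\mathscr I$ and $j_0\in J$, and let $\Theta:=\operatorname{diag}(1,\frac12,\frac13,\dots)$. In $(\ell_2)^J$, put
$$L_{j_0}:=\Bigl\{z:\Theta z_{j_0}=\sum_{j\ne j_0}z_j\Bigr\},\qquad L_j:=\{z:z_j=0\}\quad(j\in J\setminus\{j_0\}),$$
and $L_j:=\{0\}$ for $j\notin J$.

The intersection over $J$ is $\{0\}$, and placing the unit basis vectors in the component $z_{j_0}$ shows that $J$ is irregular. An index set not contained in $J$ is regular, since one of its subspaces is $\{0\}$. A nonempty proper subset of $J$ is regular too: set the constrained components to zero and, if $j_0$ is present, absorb the error in its equation into an unconstrained component $z_j$ with $j\ne j_0$. So this tuple has pattern $\{J\}$.

The pattern of a finite Cartesian product of tuples is the union of their patterns. Take the product of the tuple from Step 2 with these tuples, one for each $J\in\mathscr I$, and start at $0$ in the new factors. The resulting space is separable and infinite dimensional, hence isometric to $\ell_2$. □

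The two propositions combine to give the main result.

**Theorem 3.3.** *For a pattern $\mathscr I$ on $[N]$, the following are equivalent.*

(i) *$\mathscr I$ has no tour.*

(ii) *Whenever $C_1,\dots,C_N$ are closed convex intersecting subsets of a Hilbert space and all irregular sets belong to $\mathscr I$, every admissible sequence converges in norm to a point of $\mathscr Q_Cx_0$.*

(iii) *Whenever $T_1,\dots,T_N$ are self-mappings of a closed convex subset of a Hilbert space, projective with respect to a common fixed point, and all irregular sets of $(\operatorname{Fix}T_1,\dots,\operatorname{Fix}T_N)$ belong to $\mathscr I$, every random product converges in norm to a point of $\mathscr Q_Cx_0$.*

(iv) *Whenever closed convex intersecting sets $C_1,\dots,C_N\subseteq\ell_2$ have pattern exactly $\mathscr I$, every random product of their projections converges in norm.*

*Proof.* Lemma 2.4(i) and Proposition 3.1 give (i)⇒(ii). Remark 2.3 gives (ii)⇒(iii), Fact 1.1 gives (iii)⇒(iv), and Proposition 3.2 gives (iv)⇒(i). □

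Bauschke's theorem is statement (iii) for $\mathscr I=\varnothing$. For subspaces, the minimal irregular sets may also be discarded.

**Theorem 3.4.** *Let $C_1,\dots,C_N$ be closed subspaces, and let $\mathscr I^*$ consist of the irregular sets that strictly contain another irregular set. Suppose the pattern $\mathscr I^*$ has no tour. Then every random product of relaxed projections with parameters in $[\eta,2-\eta]$, where $\eta>0$, converges in norm to $P_Cx_0$.*

*Proof.* By Lemma 2.4, every nonempty set outside $\mathscr I^*$ is rigid. Proposition 3.1 gives a limit in $C$. All steps are orthogonal to $C$, so the limit is $P_Cx_0$. □

In the next three examples, the mappings are projective with respect to a common fixed point.

**Example 3.5 ("Three and four sets").** For $N=3$, regularity of $\{1,2,3\}$ suffices for norm convergence, because there are no arrows between two-element sets.

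For $N=4$, a pattern has a tour exactly when it contains $[4]$, or contains two distinct triples together with their intersection. Indeed, in the absence of $[4]$, the only arrows join a triple and a pair inside it, in both directions. In particular, some boundedly regular quadruple of closed convex sets has a random product of projections that diverges in norm.

**Remark 3.6.** The question of Deutsch and Hundal, posed for convex sets, therefore has a positive answer exactly for $N\le3$. For $N>4$, append copies of the whole space to the quadruple above. For subspaces the threshold is $N\le4$, by [8]. The positive half of that result also follows from Theorem 3.4, since the members of $\mathscr I^*$ have at least three elements.

**Example 3.7 ("Two groups of sets").** Let $N\ge3$, and let $[N]=A\cup A'$ for proper subsets $A,A'$ with $|A\cap A'|\le1$. Suppose every set with at least three elements that lies in neither $A$ nor $A'$ is regular. Then all random products converge in norm.

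To see this, note that $[N]$ is regular, so a tour would have positive length. Each of its vertices would be contained in a vertex with at least three elements, and hence in exactly one of $A$ and $A'$. Consecutive vertices are nested, so all vertices would lie on the same side.

With $A=\{1\}$ and $A'=\{2,\dots,N\}$, it suffices that the sets $J\ni1$ with $|J|\ge3$ be regular. These are $2^{N-1}-N$ of the $2^N-N-1$ nontrivial conditions in [1]. They hold automatically if $C_1$ is boundedly compact, so the result of Bruck quoted in Section 1 is also covered.

**Example 3.8 ("The shape of the criterion").** We write sets as strings of digits. For $N=5$, the pattern $\{12,125,1234\}$ is connected under inclusion and covers $[5]$. Nevertheless, it forces convergence, because no arrow leaves $1234$. Thus the direction of the arrows matters.

For $N=7$, the pattern
$$\{123,\ 23,\ 234,\ 34,\ 345,\ 45,\ 456,\ 12345,\ 123457\}$$
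has no tour that uses only (A1) and (A2). Rule (A3) adds the arrow $12345\to123$, which creates one. Thus (A3) cannot be omitted.

**Example 3.9 ("Random von Neumann").** Suppose the $C_i$ are closed subspaces and $\sum_{j\in J}C_j^\perp$ is closed for every nonempty *proper* subset $J$ of $[N]$. Then $\mathscr I^*=\varnothing$, so the conclusion of Theorem 3.4 holds. For $N=2$ the assumption is automatic, and we recover von Neumann's alternating projection theorem. For general $N$, this removes the assumption on the full sum from [1, Example 3.8].

**Remark 3.10.** For $N\ge4$ closed subspaces, call a four-element set $A$ *exceptional* if it is irregular or $C_A$ is infinite dimensional. By [8, Theorem 2.4], random products of projections converge unless some family of exceptional sets covers $[N]$ and is connected, two sets being adjacent when they share three elements.

A tour of $\mathscr I^*$ produces such a family, namely the four-element subsets of its vertices. These are exceptional by [8, Lemmas 1.1 and 1.2]. They cover $[N]$ and form a connected family, because consecutive vertices are nested and have at least three elements. So Theorem 3.4 applies whenever Kopecká's criterion does. The converse fails: for the subspaces in Step 4 of Proposition 3.2 with $J=[N]$, every four-element set is exceptional, yet Example 3.9 applies.

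## References

1. H. H. Bauschke, *A norm convergence result on random products of relaxed projections in Hilbert space*, Trans. Amer. Math. Soc. **347** (1995), 1365–1373.
2. H. H. Bauschke and J. M. Borwein, *On projection algorithms for solving convex feasibility problems*, SIAM Rev. **38** (1996), 367–426.
3. H. H. Bauschke and T. T. Tung, *The Güntürk–Thao theorem revisited: polyhedral cones and limiting examples*, arXiv:2601.07002.
4. R. E. Bruck, *Random products of contractions in metric and Banach spaces*, J. Math. Anal. Appl. **88** (1982), 319–332.
5. C. S. Güntürk and N. T. Thao, *Unrestricted (random) products of projections in Hilbert space: regularity, absolute convergence of trajectories and statistics of displacements*, Pure Appl. Funct. Anal. **8** (2023), 519–532.
6. H. S. Hundal, *An alternating projection that does not converge in norm*, Nonlinear Anal. **57** (2004), 35–61.
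7. M. A. Khamsi and I. Louhichi, *A convergence result on random products of mappings in metric spaces*, Fixed Point Theory Appl. (2012).
8. E. Kopecká, *When products of projections diverge*, J. London Math. Soc. (2) **102** (2020), 345–367. Numbering as in arXiv:1901.01921.
9. E. Kopecká and V. Müller, *A product of three projections*, Studia Math. **223** (2014), 175–186.
10. A. Paszkiewicz, *The Amemiya–Ando conjecture falls*, arXiv:1203.3354.
11. E. Pustylnik, S. Reich, and A. J. Zaslavski, *Convergence of non-cyclic infinite products of operators*, J. Math. Anal. Appl. **380** (2011), 759–767.
12. E. Pustylnik, S. Reich, and A. J. Zaslavski, *Convergence of non-periodic infinite products of orthogonal projections and nonexpansive operators in Hilbert space*, J. Approx. Theory **164** (2012), 611–624.
13. M. Sakai, *Strong convergence of infinite products of orthogonal projections in Hilbert space*, Appl. Anal. **59** (1995), 109–120.
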